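\documentclass[preprint]{elsarticle}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{On the number of uniquely decodable codes with many code words of each length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $UD_n(L)$, $FD_n(L)$ and $PR_n(L)$ be the sets of uniquely decodable codes, codes with finite delay and prefix codes over $n$ letters whose code word lengths form the sequence $L$. Assume that every value $a$ occurs in $L$ at least $tn^{a/2}$ times, where $t$ exceeds a constant multiple of $d^2\ln n$ and $d$ is the difference between the extreme values. We treat two cases. In the first, $L$ has two values $a<b<2a$, the number $t$ is small compared with $n^{a-b/2}$, and the Kraft sum is any number not greater than $1$. In the second, $L$ has any number $l\geq2$ of values, all between $a$ and $4a/3$, and its length is small compared with $l^{-2}n^a$. In both cases we prove that $|UD_n(L)|=2|PR_n(L)|$ and $|FD_n(L)|=|PR_n(L)|$ up to relative errors exponentially small in $t$. Thus almost every uniquely decodable code with such lengths is a prefix code or a suffix code. We also show that $|UD_n(L)|\leq 2^{n^d}|PR_n(L)|$ for every sequence $L$ with two values.
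\end{abstract}
\end{frontmatter}

\section{Definitions and the statement of the results}

We fix an alphabet $X$ with $n\geq 2$ letters. As in~\cite{W1}, a {\it code} is a finite sequence $C=(v_1,\ldots,v_m)$ of non-empty words over $X$, called the {\it code words}. It is {\it uniquely decodable} if different sequences of indices always give different products of code words. It is a {\it prefix code} (resp. a {\it suffix code}) if $v_i$ is not a prefix (resp. a suffix) of $v_j$ for $i\neq j$. It has {\it finite delay} if, for some $s$, the first $s$ letters of a product of code words determine the index of the first factor. We refer to~\cite{BPR} for the general theory.

Given a sequence $L=(a_1,\ldots,a_m)$ of positive integers, we consider the codes with $|v_i|=a_i$ for all $i$. Among them, the uniquely decodable codes, the codes with finite delay, the prefix codes and the suffix codes form the sets $UD_n(L)$, $FD_n(L)$, $PR_n(L)$ and $SF_n(L)$. We have
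$$
PR_n(L)\subseteq FD_n(L)\subseteq UD_n(L),\qquad SF_n(L)\subseteq UD_n(L),
$$
and the reversal of words shows that $|SF_n(L)|=|PR_n(L)|$. Throughout the paper, $\nu_1<\ldots<\nu_l$ are the values of $L$, the number of occurrences of a value $a$ is $r_a$, and
$$
d:=\nu_l-\nu_1.
$$

By the theorem of Kraft and McMillan (\cite{K,Mc}), each of the four sets is non-empty exactly when the {\it Kraft sum} $\sum_i n^{-a_i}$ is at most $1$. In this case, choosing the code words in the order of their lengths gives
\begin{equation}\label{kraft}
|PR_n(L)|=\prod_{i=1}^l\binom{N_i}{r_{\nu_i}}r_{\nu_i}!,\qquad
N_i:=n^{\nu_i}\Big(1-\sum_{j<i}r_{\nu_j}n^{-\nu_j}\Big).
\end{equation}

The problem of comparing the sizes of these sets was taken up by Woryna. In~\cite{W1} he described the sequences with $PR_n(L)=UD_n(L)$ and those with $FD_n(L)=UD_n(L)$. He also bounded $|UD_n(L)|/|PR_n(L)|$ from below, and computed $|UD_n(L)|$ for $L=(2,3,3)$ and for $L=(a,\ldots,a,b)$ with $a\mid b$. In~\cite{W2} he proved that this quotient is bounded for fixed $n$ and $m$ but unbounded as $m$ grows, and found $|UD_n(L)|$ for $m=2$. The supremum of the quotient for $m=3$ was determined in~\cite{W3}. The general upper bound of~\cite{W2} comes from replacing $UD_n(L)$ by the set of all injective codes. This loses much when there are many code words, since most injective codes are then ambiguous.

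Our aim is an asymptotic formula for $|UD_n(L)|$ and $|FD_n(L)|$ when each length occurs many times. The main result is the following; we have not tried to optimize the constants.

\begin{theorem}\label{t1}
Let $L$ be a non-constant sequence with $UD_n(L)\neq\emptyset$, and let $t$ satisfy
\begin{equation}\label{hyp}
10^6d^2\ln n\leq t\leq 10^{-8}n^{\nu_1-\nu_l/2},\qquad r_a\geq tn^{a/2}\ \mbox{ for every value $a$ of $L$}.
\end{equation}
Assume that at least one of the following conditions holds:
\begin{itemize}
\item[(i)] $l=2$,
\item[(ii)] $3\nu_l\leq 4\nu_1$ and $m\leq 10^{-6}l^{-2}n^{\nu_1}$.
\end{itemize}
Then each of the sets
$$
UD_n(L)\setminus(PR_n(L)\cup SF_n(L)),\quad FD_n(L)\setminus PR_n(L),\quad PR_n(L)\cap SF_n(L)
$$
has at most $e^{-t/20000}|PR_n(L)|$ elements. In particular,
$$
\left|\frac{|UD_n(L)|}{|PR_n(L)|}-2\right|\leq e^{-t/20000},\qquad
1\leq\frac{|FD_n(L)|}{|PR_n(L)|}\leq 1+e^{-t/20000}.
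$$
\end{theorem}

Together with (\ref{kraft}), this gives both numbers explicitly, up to a small relative error. It also describes the typical code in this range. About one half of the uniquely decodable codes are prefix codes, and almost all the others are suffix codes with infinite delay. The statement on $FD_n(L)$ may be compared with Sch\"utzenberger's theorem (\cite{S}), by which $FD_n(L)=PR_n(L)$ whenever the Kraft sum equals $1$.

\begin{example}
Let $n=2$ and $a<b\leq 3a/2$, and let $L$ consist of $2^{a-1}$ terms $a$ and $2^{b-2}$ terms $b$. The Kraft sum is $3/4$. For large $a$, Theorem~\ref{t1} applies with $t=2^{a/5}$. Hence, counted as sets of words, the uniquely decodable codes with these lengths number
$$
(2+o(1))\binom{2^a}{2^{a-1}}\binom{2^{b-1}}{2^{b-2}},\qquad a\to\infty.
$$
\end{example}

When $n$ and $d$ are bounded, the order $n^{a/2}$ in (\ref{hyp}) cannot be lowered: this is where the quotient passes from $1$ to $2$.

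\begin{theorem}\label{t2}
Fix $n\geq2$ and $d_0\geq 1$. Let $L$ run through non-constant sequences with $d\leq d_0$ and $UD_n(L)\neq\emptyset$, each of which has two values or has Kraft sum at most $10^{-6}(d_0+1)^{-2}n^{-d_0}$. Then:
\begin{itemize}
\item[(i)] if $\max_a r_an^{-a/2}\to0$, then $|UD_n(L)|/|PR_n(L)|\to1$,
\item[(ii)] if $\min_a r_an^{-a/2}\to\infty$, then $|UD_n(L)|/|PR_n(L)|\to2$.
\end{itemize}
In both cases $|FD_n(L)|/|PR_n(L)|\to1$.
\end{theorem}

For sequences with two values, we also obtain a bound without any assumption on the multiplicities.

\begin{theorem}\label{t3}
If $L$ has exactly two values $a<b$, then
$$
|UD_n(L)|\leq 2^{n^{b-a}}|PR_n(L)|.
$$
\end{theorem}

The dependence on $b-a$ cannot be removed, because the quotient is unbounded on the sequences $(1,b,\ldots,b)$ (see the proof of Theorem~3 in~\cite{W2}). We do not know whether the bound on $m$ in Theorem~\ref{t1}(ii) is necessary. In particular, sequences with three or more values and Kraft sum close to $1$ are not covered by our results.

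The proofs start from the dangling suffixes of Sardinas and Patterson (\cite{SP}). These split the short words into two classes, and each splitting determines a graph of pairs which the code has to avoid. The two trivial splittings give the prefix codes and the suffix codes. We show that all the other splittings together contribute much less. This plan is modelled on the theorems stating that almost all triangle-free graphs are bipartite (\cite{EKR,OPT}). Lemma~\ref{add} below is an elementary estimate in the spirit of the Poisson approximations for random graphs (\cite{JLR}).

\section{The graphs associated with a code}\label{s2}

For a uniquely decodable code $C$, let $U(C)$ be the set of all words $w$ such that
$$
x_1\ldots x_sw=y_1\ldots y_s
$$
for some $s\geq1$ and some code words $x_i$, $y_i$ with $x_1\neq y_1$. By unique decodability, $U(C)$ does not contain the empty word.

\begin{lemma}\label{closure}
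Let $u,v$ be code words of a uniquely decodable code $C$, and let $w$ be a non-empty word.
\begin{itemize}
\item[(a)] If $v=uw$, then $w\in U(C)$.
\item[(b)] If $wu=vw'$ and $w\in U(C)$, then $w'\in U(C)$.
\item[(c)] If $v=wu$, then $w\notin U(C)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the case $s=1$ of the definition. In (b), the equality $x_1\ldots x_sw=y_1\ldots y_s$ implies $x_1\ldots x_svw'=y_1\ldots y_su$. Part (c) follows from (b) with $w'$ empty.\qed
\end{proof}

\begin{lemma}\label{dead}
Let $C$ have finite delay, and let $u$ and $uw_0$ be code words with $|w_0|=k\geq1$. Then there is $w\in X^k$ such that, for all $x\in X^*$ and $w'\in X^k$, at least one of the words $wx$, $xw'$ is not a code word.
\end{lemma}
\begin{proof}
Otherwise we can choose successively $x_i\in X^*$ and $w_{i+1}\in X^k$ ($i\geq0$) such that $w_ix_i$ and $x_iw_{i+1}$ are code words. The products
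$$
u\,(w_0x_0)\ldots(w_sx_s),\qquad (uw_0)(x_0w_1)\ldots(x_sw_{s+1})
$$
have different first factors, and the former is a prefix of the latter. Since $s$ is arbitrary, the delay is infinite.\qed
\end{proof}

Let $V$ be the set of all words whose length is a value of $L$. By a {\it graph} we mean a set of edges $\{u,v\}\subseteq V$, where loops ($u=v$) are allowed. A code {\it avoids} a graph if it is injective and no edge has both ends among its code words; thus a loop forbids a single word. We denote by $I(G)=I_L(G)$ the number of codes with the lengths $L$ which avoid $G$. For sets $W,Y,Y'$ of non-empty words, we define the graphs
\begin{eqnarray*}
P(W)&:=&\{\{u,uw\}\subseteq V\colon w\in W\},\\
S(W)&:=&\{\{u,wu\}\subseteq V\colon w\in W\},\\
O(Y,Y')&:=&\{\{yx,xy'\}\subseteq V\colon y\in Y,\ y'\in Y',\ x\in X^*\}.
\end{eqnarray*}
If $W$ consists of all non-empty words, we write simply $P$ and $S$. Hence $I(P)=I(S)=|PR_n(L)|$.

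Now let $L$ be non-constant. By a {\it difference} we mean a number $b-a$, where $a<b$ are values of $L$. We put
$$
\Omega:=X^d\ \mbox{ if } l=2,\qquad \Omega:=X\cup X^2\cup\ldots\cup X^{2d}\ \mbox{ if } l\geq3.
$$
For $U\subseteq\Omega$ we always write $T:=\Omega\setminus U$, and we define
$$
G(U):=P(T)\cup S(U)\cup O(U,T).
$$
We call $U$ {\it proper} if each of the sets $U$, $T$ contains a word whose length is a difference. Finally, let
$$
\Sigma_1:=\sum_{U\ {\rm proper}}I(G(U)),\quad
\Sigma_2:=\sum_{w\in\Omega}I\big(S\cup O(\{w\},X^{|w|})\big),\quad
\Sigma_3:=I(P\cup S).
$$

\begin{proposition}\label{cover}
Each of the three sets in Theorem~\ref{t1} has at most $\Sigma_1+\Sigma_2+\Sigma_3$ elements.
\end{proposition}
\begin{proof}
Let $C\in UD_n(L)$ and $U:=U(C)\cap\Omega$. By Lemma~\ref{closure} and the identity $y(xy')=(yx)y'$, the code $C$ avoids $G(U)$. If $C$ is neither a prefix code nor a suffix code, then $U$ is proper by parts (a) and (c) of that lemma. Thus the first set has at most $\Sigma_1$ elements. A code from the second set either belongs to the first set or is a suffix code. In the latter case it is counted in $\Sigma_2$, by Lemma~\ref{dead}. The third set has exactly $\Sigma_3$ elements.\qed
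\end{proof}

\section{The number of codes avoiding a thin graph}\label{s3}

In this section $L$ may be constant. We assume that
\begin{equation}\label{small}
m\leq n^{\nu_1}/400,\qquad r_a\geq2\ \mbox{ for every value $a$}.
\end{equation}

For a graph $G$ without loops, let $\Delta_{ab}$ be the largest number of neighbours of length $b$ that a word of length $a$ has in $G$. We say that $G$ is {\it $\varepsilon$-thin} if, for every value $a$,
$$
\sum_b\Delta_{ab}r_bn^{-b}\leq\varepsilon,\qquad \sum_br_b\Delta_{ba}\leq\varepsilon n^a,
$$
where $b$ runs through the values of $L$. The union of an $\varepsilon$-thin graph and an $\varepsilon'$-thin graph is $(\varepsilon+\varepsilon')$-thin.

An edge joining two distinct words of lengths $a$ and $b$ has the {\it weight} $r_ar_bn^{-a-b}$ if $a\neq b$, and $r_a(r_a-1)n^{-2a}$ if $a=b$. We denote by $\omega(G)$ the total weight of the edges of $G$.

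\begin{lemma}\label{add}
Let $\varepsilon\leq1/100$ and $m\leq\varepsilon n^{\nu_1}$. If $G\subseteq G'$ and $G'$ is $\varepsilon$-thin, then $I(G)>0$ and
$$
e^{-(1+8\varepsilon)\omega(G'\setminus G)}\leq\frac{I(G')}{I(G)}\leq e^{-(1-8\varepsilon)\omega(G'\setminus G)}.
$$
\end{lemma}
\begin{proof}
Adding the edges one at a time, we may assume that $G'\setminus G$ is a single edge $\{u,v\}$, of weight $\omega$. Given some of the code words, call a word {\it available} if it is neither equal nor adjacent in $G$ to any of them. At most $r_a+\sum_br_b\Delta_{ba}\leq2\varepsilon n^a$ words of length $a$ are unavailable. Hence the code words can be chosen one by one, and $I(G)>0$.

Let $(v_1,\ldots,v_m)$ be a uniformly random code avoiding $G$. Given all the other code words, $v_i$ is uniform on the available words of length $a_i$. Therefore
\begin{equation}\label{up}
\Pr(v_i=x\mid\mathcal E)\leq\frac{n^{-a_i}}{1-2\varepsilon}
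\end{equation}
for every word $x$ and every event $\mathcal E$ of positive probability determined by the other code words.

Now let $|x|=a_i=a$. Let $\mathcal E$ be either the sure event or an event $v_j=x'$, where $j\neq i$ and $x'$ is neither equal nor adjacent to $x$. By (\ref{up}), the conditional probability that some $v_h$ with $h\neq i$ is equal or adjacent to $x$ is at most
$$
\frac{1}{1-2\varepsilon}\Big(r_an^{-a}+\sum_b\Delta_{ab}r_bn^{-b}\Big)\leq\frac{2\varepsilon}{1-2\varepsilon}\leq4\varepsilon.
$$
If this does not happen, then $x$ is available for $v_i$. Thus
\begin{equation}\label{low}
\Pr(v_i=x\mid\mathcal E)\geq(1-4\varepsilon)n^{-a_i}.
\end{equation}

The probability $q$ that both $u$ and $v$ are code words is the sum of the probabilities $\Pr(v_i=u,\ v_j=v)$ over all $i\neq j$ with $a_i=|u|$ and $a_j=|v|$. By (\ref{up}) and (\ref{low}),
$$
(1-8\varepsilon)\omega\leq(1-4\varepsilon)^2\omega\leq q\leq(1-2\varepsilon)^{-2}\omega\leq(1+5\varepsilon)\omega.
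$$
Since $\omega\leq\varepsilon^2$, we also have $q/(1-q)\leq(1+8\varepsilon)\omega$. It remains to use $I(G')/I(G)=1-q$ and $e^{-q/(1-q)}\leq1-q\leq e^{-q}$.\qed
\end{proof}

In the graph $P\cup S$ we have $\Delta_{aa}=0$, and also $\Delta_{ab}\leq2n^{b-a}$ and $\Delta_{ba}\leq2$ for $a<b$. Hence this graph is $\varepsilon_0$-thin, where
$$
\varepsilon_0:=2mn^{-\nu_1}\leq1/200.
$$
For values $a<b$ and a set $W$ of non-empty words, we put
$$
\lambda_{ab}:=r_ar_bn^{-a},\qquad \Lambda(W):=\sum_{a<b}\lambda_{ab}\frac{|W\cap X^{b-a}|}{n^{b-a}}.
$$
Counting the edges, we find that $\omega(P(W))=\omega(S(W))=\Lambda(W)$. We shall use the following simple fact: for a non-empty word $w$, there is only one word $x$ of a given length which is a prefix of $wx$, namely the prefix of $www\ldots$. Symmetrically, only one word $x$ of a given length is a suffix of $xw$.

The next lemma says that forbidding some suffix pairs instead of the corresponding prefix pairs gains little.

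\begin{lemma}\label{exchange}
Let $L$ be non-constant and $U\subseteq\Omega$. Then
$$
I(P(T)\cup S(U))\leq e^{17\varepsilon_0\Lambda(U)}|PR_n(L)|,\qquad
\Sigma_3\leq e^{-0.9\Lambda(\Omega)}|PR_n(L)|.
$$
\end{lemma}
\begin{proof}
By the above fact, $\omega(S(U)\cap P)\leq n^{-\nu_1}\Lambda(U)\leq\varepsilon_0\Lambda(U)$. Thus $\omega(S(U)\setminus P)\geq(1-\varepsilon_0)\Lambda(U)$, and Lemma~\ref{add} gives
$$
I(P(T)\cup S(U))\leq e^{-(1-9\varepsilon_0)\Lambda(U)}I(P(T)),\qquad
I(P)\geq e^{-(1+8\varepsilon_0)\Lambda(U)}I(P(T)).
$$
The first claim follows. Taking $U=\Omega$ and adding the edges of $S\setminus P$ to $P$, we obtain the second claim in the same way.\qed
\end{proof}

We call a graph {\it light} if it is $(1/200)$-thin and has no edge in common with $P\cup S$. By Lemma~\ref{add} with $\varepsilon=1/100$,
\begin{equation}\label{key}
I(G\cup E)\leq e^{-0.9\,\omega(E)}I(G)\quad\mbox{ if $G\subseteq P\cup S$ and $E$ is light}.
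\end{equation}
The graphs $O(Y,Y')$ need not be thin, but they have light subgraphs of large weight.

\begin{lemma}\label{overlap}
Let $k,k',h\geq1$ be such that $n^h\geq4$ and the numbers $g:=k+h$, $g':=k'+h$ are values of $L$. Let $Y\subseteq X^k$ and $Y'\subseteq X^{k'}$.
\begin{itemize}
\item[(a)] If $k=k'$, one of the sets $Y,Y'$ has at least $n^k/2$ elements, and $z:=\min(|Y|,|Y'|)$, then $O(Y,Y')$ has a light subgraph $E$ with
$$
\omega(E)\geq\frac{z}{6400}\min(r_g^2n^{-g},\,r_gn^{-k}).
$$
\item[(b)] If $k\neq k'$, $|Y|\geq n^k/2$ and $|Y'|\geq n^{k'}/2$, then $O(Y,Y')$ has a light subgraph $E$ with $\omega(E)\geq\lambda_{ab}/4$, where $a:=\min(g,g')$ and $b:=\max(g,g')$.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases we choose a set $R\subseteq Y\times Y'$. We let $E$ consist of all edges $\{yx,xy'\}$ with $(y,y')\in R$ and $x\in X^h$ which are not loops and do not belong to $P\cup S$. If such an edge is a loop or belongs to $P\cup S$, then $x$ is a prefix of $yx$ or a suffix of $xy'$. Hence, for each $(y,y')\in R$, at least $n^h-2\geq n^h/2$ words $x$ give an edge of $E$.

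(a) Let
$$
D:=\min\left(\left\lceil\frac{n^k}{2}\right\rceil,\left\lfloor\frac{n^g}{400r_g}\right\rfloor\right).
$$
By (\ref{small}), we have $D\geq\min(n^k/2,\,n^g/(800r_g))$. Number the elements of the smaller of the sets $Y,Y'$ by $1,\ldots,z$, and arrange the elements of the larger one in a cycle. Pair the $i$-th element of the smaller set with the $D$ consecutive elements of the cycle starting from the $i$-th one. This defines $R$ with $|R|=zD$, and each element of either set occurs in at most $D$ pairs.

The only non-zero degree bound of $E$ is $\Delta_{gg}\leq2D$, and $2Dr_gn^{-g}\leq1/200$. So $E$ is light. An edge comes from at most two triples $(y,y',x)$, which gives $|E|\geq zDn^{g-k}/4$. Each edge has weight at least $r_g^2n^{-2g}/2$. Therefore $\omega(E)\geq zDr_g^2n^{-g-k}/8$, and the claim follows from the lower bound for $D$.

(b) Let $k_1:=\min(k,k')$ and $k_2:=\max(k,k')$, so that $k_2-k_1=b-a$. From the set with words of length $k_2$, select $\lceil n^{k_2}/2\rceil$ elements. Pair each of them with one element of the other set, using no element of the other set more than $n^{b-a}$ times. This is possible because the other set has at least $n^{k_1}/2$ elements.

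For the resulting graph $E$ we have $\Delta_{ab}\leq n^{b-a}$ and $\Delta_{ba}\leq1$. Thus $E$ is light, by (\ref{small}). Different triples $(y,y',x)$ now give different edges, so $|E|\geq n^{k_2+h}/4=n^b/4$. Each edge has weight $r_ar_bn^{-a-b}$, which proves the claim.\qed
\end{proof}

\section{The proofs of the main results}\label{s4}

We first bound the sums from Section~\ref{s2} when $m$ is small compared with $n^{\nu_1}$. Put
$$
\tau:=e^{-9\cdot10^{-5}t},
$$
and note that (\ref{hyp}) implies $t>6\cdot10^5$.

\begin{proposition}\label{sparse}
Let $L$ be a non-constant sequence satisfying (\ref{hyp}) and $m\leq10^{-6}l^{-2}n^{\nu_1}$. If $l=2$ or $3\nu_l\leq4\nu_1$, then
$$
\Sigma_1+\Sigma_2+\Sigma_3\leq7\tau|PR_n(L)|.
$$
\end{proposition}
\begin{proof}
Condition (\ref{small}) holds. Moreover, the length $k$ of any word from $\Omega$ satisfies
\begin{equation}\label{room}
k\leq\nu_l/2,\qquad n^{\nu_1-k}\geq4.
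\end{equation}
Indeed, for $l=2$ we have $k=d$ and $n^{\nu_1-d}=n^{2\nu_1-\nu_l}\geq t^2$, which gives both inequalities. For $l\geq3$ we have $k\leq2d$, $\nu_1\geq3d$, $\nu_l\geq4d$ and $d\geq2$. Thus the condition $n^h\geq4$ is satisfied in all the applications of Lemma~\ref{overlap} below. From (\ref{hyp}) and (\ref{room}) we also obtain
\begin{equation}\label{big}
\lambda_{ab}\geq t^2\ \mbox{ for $a<b$},\qquad \min(r_g^2n^{-g},\,r_gn^{-k})\geq t\ \mbox{ for $g=\nu_l$}.
\end{equation}

Lemma~\ref{exchange} and (\ref{big}) give $\Sigma_3\leq\tau|PR_n(L)|$. For $\Sigma_2$, we apply Lemma~\ref{overlap}(a) with $Y=\{w\}$, $Y'=X^{|w|}$ and $g=\nu_l$. By (\ref{key}) and (\ref{big}), every term of $\Sigma_2$ is at most $e^{-10^{-4}t}|PR_n(L)|$. The number of terms is at most $n^{3d}\leq e^{3\cdot10^{-6}t}$. Hence $\Sigma_2\leq\tau|PR_n(L)|$.

We turn to $\Sigma_1$. For $U\subseteq\Omega$ and a length $k$ occurring in $\Omega$, let $U_k:=U\cap X^k$ and $T_k:=T\cap X^k$. We call $k$ a {\it $T$-length} if $|T_k|\geq n^k/2$, and a {\it $U$-length} otherwise. Let
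$$
z_k:=\min(|U_k|,|T_k|),\qquad z:=\max_kz_k.
$$

Fix values $a^*<b^*$ for which $\lambda_{a^*b^*}$ is the largest, and put $j:=b^*-a^*$. The reversal of words maps $G(U)$ onto $G(U^*)$, where $U^*$ is the set of the reverses of the words from $T$. The map $U\mapsto U^*$ is an involution which preserves properness, and $j$ is a $T$-length for at least one of the sets $U$, $U^*$. So $\Sigma_1$ is at most twice the sum of $I(G(U))$ over the proper sets $U$ for which $j$ is a $T$-length.

Fix such a set $U$. For values $a<b$ with $k:=b-a$, let
$$
\beta_{ab}:=\left\{
\begin{array}{ll}
z_kn^{-k}\lambda_{ab},&\mbox{if $k$ is a $T$-length},\\
\lambda_{ab},&\mbox{if $k$ is a $U$-length},
\end{array}\right.
\qquad M:=\max\Big(tz,\ \max_{a<b}\beta_{ab}\Big).
$$
Then
\begin{equation}\label{M}
\Lambda(U)\leq l^2M/2,\qquad M\geq t\max(z,1).
\end{equation}
The first inequality follows from $\Lambda(U)\leq\sum_{a<b}\beta_{ab}$. The second one is clear if $z\geq1$. If $z=0$, then properness implies that some difference is a $U$-length, and hence $M\geq t^2$ by (\ref{big}).

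We claim that $O(U,T)$ has a light subgraph $E$ with $\omega(E)\geq M/6400$. There are three cases.

{\it Case 1: $M=tz_k$ for some $k$.} We apply Lemma~\ref{overlap}(a) with $Y=U_k$, $Y'=T_k$ and $g=\nu_l$, and we use (\ref{big}).

{\it Case 2: $M=\beta_{ab}$, where $k=b-a$ is a $T$-length.} Here $M=z_kr_ar_bn^{-b}$. Choose $g\in\{a,b\}$ with $r_g=\max(r_a,r_b)$. Then $r_g^2n^{-g}\geq r_ar_bn^{-b}$. Since $\min(r_a,r_b)\leq n^a$, we also have $r_gn^{-k}\geq r_ar_bn^{-b}$. The claim follows from Lemma~\ref{overlap}(a) with $Y=U_k$ and $Y'=T_k$.

{\it Case 3: $M=\lambda_{ab}$, where $k=b-a$ is a $U$-length.} Then $k\neq j$. Hence $l\geq3$, and the length $k+j\leq2d$ occurs in $\Omega$. If $k+j$ is a $T$-length, we apply Lemma~\ref{overlap}(b) with
$$
Y=U_k,\quad Y'=T_{k+j},\quad h=a^*-k,\quad g=a^*,\quad g'=b^*,
$$
and obtain $\omega(E)\geq\lambda_{a^*b^*}/4\geq M/4$. If $k+j$ is a $U$-length, we apply it with
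$$
Y=U_{k+j},\quad Y'=T_j,\quad h=a-j,\quad g=b,\quad g'=a,
$$
and obtain $\omega(E)\geq\lambda_{ab}/4=M/4$. This proves the claim.

The graph $G(U)$ contains $P(T)\cup S(U)\cup E$. We combine (\ref{key}), Lemma~\ref{exchange}, (\ref{M}) and the inequality $\varepsilon_0\leq2\cdot10^{-6}l^{-2}$ to get
\begin{equation}\label{term}
\frac{I(G(U))}{|PR_n(L)|}\leq\exp\Big(17\cdot10^{-6}M-\frac{0.9M}{6400}\Big)\leq e^{-10^{-4}t\max(z,1)}.
\end{equation}

It remains to count the sets $U$ with $z\leq Z$ for an integer $Z\geq1$. For each of the at most $2d$ lengths $k$, we specify which of the sets $U_k$, $T_k$ is smaller and list its elements. This can be done in at most $2(n^k+1)^Z\leq n^{4dZ}$ ways. Hence there are at most $n^{8d^2Z}\leq e^{8\cdot10^{-6}tZ}$ such sets. By (\ref{term}),
$$
\Sigma_1\leq2|PR_n(L)|\sum_{Z\geq1}\tau^Z\leq4\tau|PR_n(L)|,
$$
which completes the proof.\qed
\end{proof}

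For two values we remove the restriction on $m$ by an exact count. We begin with Theorem~\ref{t3}, where this count appears in its simplest form.

{\renewcommand{\thetheorem}{\ref{t3}}
\begin{theorem}
If $L$ has exactly two values $a<b$, then $|UD_n(L)|\leq2^{n^{b-a}}|PR_n(L)|$.
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
We may assume that $UD_n(L)\neq\emptyset$. Fix $U\subseteq X^d$ and consider the codes $C\in UD_n(L)$ with $U(C)\cap X^d=U$. Let $A$ be the set of the code words of length $a$. By Lemma~\ref{closure}, no code word of length $b$ lies in $UA\cup AT$, and the sets $UA$ and $AT$ are disjoint. Consequently
\begin{equation}\label{exact}
|UA\cup AT|=r_a(|U|+|T|)=r_an^d.
\end{equation}
This is exactly the number of words of length $b$ excluded by $A$ in the construction of a prefix code. Thus at most $|PR_n(L)|$ codes correspond to each of the $2^{n^d}$ sets $U$.\qed
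\end{proof}

We shall also use the following form of the bounded differences inequality (see~\cite{McD}). Let $f$ be a real function on the $y$-element subsets of a finite set, which changes by at most $h$ when one element of the subset is replaced by another. Then, for a uniformly random $y$-element subset $Y$ and every $s>0$,
\begin{equation}\label{azuma}
\Pr(f(Y)\geq\mathbb{E}f+s)\leq e^{-s^2/(2yh^2)}.
\end{equation}

\begin{proof}[of Theorem~\ref{t1}]
It suffices to prove that
\begin{equation}\label{goal}
\Sigma_1+\Sigma_2+\Sigma_3\leq7\tau|PR_n(L)|.
\end{equation}
Indeed, $7\tau\leq e^{-t/20000}$, so Proposition~\ref{cover} then gives the bounds for the three sets. The estimates of the quotients follow from these bounds and from the identity
$$
|UD_n(L)|=2|PR_n(L)|-|PR_n(L)\cap SF_n(L)|+|UD_n(L)\setminus(PR_n(L)\cup SF_n(L))|.
$$

Under condition (ii), the inequality (\ref{goal}) is Proposition~\ref{sparse}. So let $L$ have two values $a<b$. We call the words of length $a$ {\it short} and the words of length $b$ {\it long}. Put
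$$
\kappa:=10^{-7},\qquad\rho:=\lfloor\kappa n^a\rfloor.
$$
By (\ref{hyp}), we have $\rho\geq tn^{b/2}$, $d<a$ and $n^{a-d}\geq4$.

Let $G$ be any of the graphs occurring in $\Sigma_1$, $\Sigma_2$, $\Sigma_3$, and let $A$ be a set of $r_a$ short words which contains no edge of $G$. Then at least $r_an^d$ long words are adjacent to a word from $A$. For the graphs in $\Sigma_2$ and $\Sigma_3$, this holds because they contain $S$. For $G=G(U)$, an equality $yu=u'y'$ with $y\in U$, $y'\in T$ and $u,u'\in A$ would give $u'=yx$ and $u=xy'$ for some $x$. This would be an edge, possibly a loop, of $O(U,T)$ inside $A$. Hence (\ref{exact}) holds.

Let $L'$ be obtained from $L$ by keeping only $r\geq0$ of the terms equal to $b$. A code with the lengths $L'$ avoiding $G$ extends to a code with the lengths $L$ avoiding $G$ in at most
$$
\prod_{s=r}^{r_b-1}(n^b-r_an^d-s)
$$
ways. For $G=P$, this is the exact number of extensions. Therefore
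\begin{equation}\label{mono}
\frac{I_L(G)}{|PR_n(L)|}\leq\frac{I_{L'}(G)}{|PR_n(L')|},
\end{equation}
where for $r=0$ the graph $G$ is restricted to the short words.

If $r_a\leq\rho$, we take $r:=\min(r_b,\rho)$. The sequence $L'$ satisfies (\ref{hyp}) and has at most $2\rho\leq10^{-6}n^a/4$ terms. Thus (\ref{goal}) follows from (\ref{mono}) and Proposition~\ref{sparse}.

From now on, let $r_a>\rho$. By (\ref{mono}) with $r=0$, the quotient $I_L(G)/|PR_n(L)|$ is at most the probability that a uniformly random injective sequence of $r_a$ short words avoids $G$. This probability does not decrease if we keep only the first $\rho$ words. The constant sequence $(a,\ldots,a)$ of length $\rho$ satisfies (\ref{small}), and
$$
\min(\rho^2n^{-a},\,\rho n^{-d})\geq t.
$$
We apply to this sequence Lemma~\ref{overlap}(a), with $k=d$ and $g=a$, and then (\ref{key}) with the empty graph. For every proper $U$ we obtain
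$$
I_L(G(U))\leq e^{-10^{-4}tz}|PR_n(L)|,\qquad z=\min(|U|,|T|)\geq1.
$$
Likewise, every term of $\Sigma_2$ is at most $e^{-10^{-4}t}|PR_n(L)|$. Summing as in the proof of Proposition~\ref{sparse}, we get $\Sigma_1+\Sigma_2\leq5\tau|PR_n(L)|$.

It remains to show that a uniformly random code from $PR_n(L)$ is a suffix code with probability at most $2\tau$. Let $Y$ be the set of the short words which are not code words. It is a uniformly random subset of $X^a$ with $y:=n^a-r_a$ elements. Given $Y$, the long code words form a uniformly random injective sequence in $YX^d$. In particular, by (\ref{hyp}),
$$
r_b\geq y':=r_bn^{-d}\geq tn^{a-b/2}\geq10^8t^2,\qquad y\geq y'.
$$
The code is a suffix code exactly when all its long code words lie in $X^dY$. Let
$$
f(Y):=|YX^d\cap X^dY|.
$$
At most $n^d$ long words have equal prefix and suffix of length $a$, since such a word has period $d$. Any other long word is counted by $f$ with probability at most $(y/n^a)^2$. Since $y/n^a<1-\kappa$ and $n^{-a}\leq\kappa/4$, we have
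$$
\mathbb{E}f\leq n^b\Big(\frac{y}{n^a}\Big)^2+n^d\frac{y}{n^a}\leq\Big(1-\frac{3\kappa}{4}\Big)yn^d.
$$
Replacing one element of $Y$ changes $f$ by at most $2n^d$. By (\ref{azuma}) with $s=\kappa yn^d/4$, the inequality $f(Y)\leq(1-\kappa/2)yn^d$ fails with probability at most $e^{-\kappa^2y/128}\leq\tau$. When it holds, all the long code words lie in $X^dY$ with conditional probability at most $(1-\kappa/2)^{r_b}\leq\tau$. Hence $\Sigma_3\leq2\tau|PR_n(L)|$, and (\ref{goal}) is proved.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t2}]
(i) Choose the words $v_i\in X^{a_i}$ uniformly and independently. The probability that they do not form a prefix code is at most
$$
\sum_{a\leq b}r_ar_bn^{-a}\leq n^{d_0/2}\Big(\sum_ar_an^{-a/2}\Big)^2.
$$
This tends to $0$, as the last sum has at most $d_0+1$ terms. So almost all codes with the lengths $L$ are prefix codes, and both quotients tend to $1$.

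(ii) Since $r_a\leq n^a$, the assumption implies $\nu_1\to\infty$. Let
$$
t:=\min\Big(\min_ar_an^{-a/2},\ 10^{-8}n^{\nu_1-\nu_l/2}\Big).
$$
Then $t\to\infty$, so eventually (\ref{hyp}) holds and $3\nu_l\leq4\nu_1$. If $l\geq3$, then the bound on the Kraft sum, together with $l\leq d_0+1$, gives
$$
m\leq n^{\nu_l}\sum_in^{-a_i}\leq10^{-6}l^{-2}n^{\nu_1}.
$$
Thus Theorem~\ref{t1} applies, and both limits follow.\qed
\end{proof}

\end{document}
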